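# Optimal Training Distributions for Kernel Regression under Distribution Shift: Scaling Exponents and a Condensation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Canatar, Bordelon and Pehlevan optimized the training distribution of kernel regression numerically. They found that the optimizer concentrates on about as many examples as the training budget $P$. We study this optimization problem rigorously for ridgeless regression with Gaussian features, power-law spectra and a polynomially large pool of labeled examples. The answer depends on the overlap matrix between the test and pool distributions, whose eigenvalues decay as $k^{-\delta}$. For $\delta\le1$, no training distribution improves the exponent of the learning curve. For $\delta>1$ there are three different exponents: for distributions chosen without the labels, for distributions that use the labels but remain diffuse, and for the optimum. The optimal exponent is reached exactly when single examples may carry probability $(\delta-1)\log P/P$, and every rate-optimal distribution has $P^{1-o(1)}$ atoms of essentially that mass or more. For $\delta\le2$ we determine the exponent for every cap on the probabilities.

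## 1 Introduction

The distribution from which training examples are drawn can often be chosen, and matching it to the test distribution need not be the best choice [1, 2]. Canatar, Bordelon and Pehlevan [1] derived a replica formula for the out-of-distribution (OOD) error of kernel regression. They then minimized it by gradient descent over the probabilities of the examples in a labeled dataset. The error fell, and the participation ratio of the optimized distribution settled near the budget $P$. This leaves two questions. Can the choice of training distribution change the exponent of a learning curve? Is the concentration on about $P$ examples necessary?

We answer both questions in the Gaussian feature model that underlies the formula of [1]. The exponent improves precisely when the overlap matrix has finite trace. Part of the improvement is available to diffuse distributions. The rest requires the distribution to condense, and the atom size at which this happens has a sharp leading constant.

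The formula of [1] and its rigorous relatives [3–6] describe a training distribution with well-behaved features. An optimized distribution is fitted to the particular examples in the pool and can arrange cancellations among them. We therefore analyze the true error directly, uniformly over all training distributions. Complete proofs are in the Supplemental Information (SI).

## 2 The Optimal OOD Generalization Error

### 2.1 Problem setup

Let $K(\mathbf x,\mathbf x')=\sum_k\eta_k\phi_k(\mathbf x)\phi_k(\mathbf x')$ be the Mercer decomposition of the kernel under the distribution that generates the pool. Put $\Lambda=\operatorname{diag}(\eta_k)$. The target is $\bar f=\sum_k\bar a_k\phi_k$, and labels are noiseless. The test distribution $\tilde p$ enters through the overlap matrix $\mathscr O_{kl}=\int\tilde p\,\phi_k\phi_l$ of [1].

The pool has $M=\lceil P^A\rceil$ examples. We assume that the features $\Phi_{\mu k}=\phi_k(\mathbf x^\mu)$ are independent standard Gaussians, and that

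$$
\eta_k\asymp k^{-b},\qquad \bar a_k^2\asymp k^{-\beta},\qquad c\operatorname{diag}(k^{-\delta})\preceq\mathscr O\preceq C\operatorname{diag}(k^{-\delta}),\tag{1}
$$

with $b>1$, $\beta>1$ and $\delta\ge0$. Write

$$\nu=\beta+\delta-1 .$$

The modes beyond $d$ contribute $\asymp d^{-\nu}$ to the squared test norm of the target. We assume $\nu\le2b$, the range in which the bias of kernel regression does not saturate.

For a set $S$ of examples with labels $y_S=\Phi_S\bar a$, ridgeless regression has Gram matrix, dual vector and residual

$$
K_S=\Phi_S\Lambda\Phi_S^\top,\qquad \alpha_S=K_S^{-1}y_S,\qquad e(S)=\bar a-\Lambda\Phi_S^\top\alpha_S .
$$

Its test error is $|e(S)|_{\mathscr O}^2=e(S)^\top\mathscr O\,e(S)$.

A training distribution is a probability vector $p$ on the pool. It may depend on the pool, the target and the test distribution. As in [7], the number of independent draws from $p$ is Poisson with mean $P$. Example $\mu$ therefore belongs to the set $S$ of drawn examples with probability $\pi_\mu=1-e^{-Pp_\mu}$, independently of the others. Repeated draws do not affect the interpolant. Define

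$$
E_g(p)=\mathbb E_S|e(S)|^2_{\mathscr O},\qquad
E^*(h)=\inf\Big\{E_g(p):\ \max_\mu p_\mu\le\frac{1+h\log P}{P}\Big\}.
$$

Let $E^*(\infty)$ be the infimum over all $p$. We call the distributions allowed at $h=0$ *diffuse*.

### 2.2 Overview of the calculation

The following heuristic suggests the answer for $\delta>1$.

To learn the first $d$ modes, the vector $\Phi_S^\top\alpha_S$ must approximate $v_k=\bar a_k/\eta_k$ for $k\le d$. Up to logarithms, this forces $|\alpha_S|^2\gtrsim d^{2b+1-\beta}/P$. Omitting example $\mu$ moves each low mode of the residual by about $\eta_P|\alpha_{S,\mu}|$. Under the cap, each example is omitted with probability at least of order $P^{-h}$. Since $\sum_kk^{-\delta}$ converges, the error should be

$$
d^{-\nu}+P^{-h}\cdot P^{-2b}\cdot d^{2b+1-\beta}/P .
$$

Balancing the two terms subject to $d\le P$ gives $d=P^{\theta(h)}$, where

$$
\theta(h)=\min\Big\{1,\ \frac{2b+1+h}{2b+\delta}\Big\}.\tag{2}
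$$

For the upper bound, we first favor examples on which the part of the target beyond mode $d$ is small. Among them, a second moment argument finds a set whose errors cancel on the first $d$ modes.

For the lower bound, we must exclude sets in which these cancellations survive the omission of examples. We show that the random dual vector fluctuates in too many directions for any set in the pool to achieve this.

### 2.3 Main result

All $o(1)$ terms tend to zero in probability over the pool as $P\to\infty$.

**Theorem 1.** *In the setting of Section 2.1, let $A\ge b+2$.*

1. *The unconstrained optimum is $E^*(\infty)=P^{-\nu+o(1)}$.*
2. *The diffuse optimum is $E^*(0)=P^{-\nu\theta(0)+o(1)}$.*
3. *For every fixed $h\ge0$,*
$$
P^{-\nu\bar\theta(h)-o(1)}\le E^*(h)\le P^{-\nu\theta(h)+o(1)},\qquad
\bar\theta(h)=1-\frac{(\delta-1-h)_+}{2b+\delta+(\delta-2)_+}.
$$

*The two bounds in part 3 coincide when $\delta\le2$. For every $\delta$, the optimal exponent $\nu$ is reached if and only if $h\ge\delta-1$.*

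*Remark 1.* For uniform sampling, the formula of [1] gives the exponent $\min(\beta,\nu)$. When $\delta\le1$ this already equals $\nu$, so optimization cannot improve it.

*Remark 2.* When $\delta>1$, that is, when $\operatorname{Tr}\mathscr O<\infty$, we have

$$\beta<\nu\,\frac{2b+1}{2b+\delta}<\nu .$$

The first exponent limits every label-free choice (Section 5). The second is the diffuse optimum, and the third is the unconstrained optimum.

*Remark 3.* The diffuse exponent is unchanged under any cap between $1/P$ and $o(\log P)/P$. See Section SI.4.

*Remark 4.* The lower bounds hold for every $A>1$ and do not use $\nu\le2b$. Part 1 needs only $A>2$.

*Remark 5.* $E_g$ is an average over training sets, as in [1]. For $h>1$, the support that we construct is drawn in full with high probability. For $\delta>2$, the location of the threshold therefore reflects rare omissions.

## 3 Optimal Training Distributions Condense

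Theorem 1 shows that some heavy atoms are needed when $\delta>1$. In fact, nearly as many are needed as the total mass allows.

**Theorem 2.** *Let $\delta>1$, $0\le h<\delta-1$ and $\gamma>0$. There is $c>0$ such that, with probability tending to one, every training distribution with $E_g(p)\le P^{-\nu+c}$ has at least $P^{1-\gamma}$ atoms of mass greater than $(1+h\log P)/P$.*

Conversely, the optimal exponent is attained by a uniform distribution on

$$\Big\lceil \frac{P}{1+(\delta-1)\log P}\Big\rceil$$

suitably chosen examples. Its participation ratio $1/\sum_\mu p_\mu^2$ lies a logarithmic factor below the budget.

The reason is that the full improvement comes from a cancellation among about $P$ particular examples. The distribution must make each of them very likely to be drawn. The experiments of [1] use MNIST with a uniform test measure and lie outside our hypotheses. Theorem 2 identifies a setting in which the concentration they observed is unavoidable.

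## 4 Linear Regression: A Worked Example

The feature assumption is exact for a linear kernel with Gaussian inputs. Take pool covariance $\operatorname{diag}(k^{-3/2})$, test covariance $\operatorname{diag}(k^{-7/2})$ and target $\bar f(\mathbf x)=\sum_k\pm x_k$. Then $b=\beta=3/2$, $\delta=2$ and $\nu=5/2$. Up to factors $P^{o(1)}$, the best errors are as follows.

| Training distribution | Error |
|---|---|
| Chosen without the labels (random signs) | at least $P^{-3/2}$ |
| Probabilities at most $1/P$ | $P^{-2}$ |
| Probabilities at most $(1+h\log P)/P$, $0\le h\le1$ | $P^{-2-h/2}$ |
| Unconstrained | $P^{-5/2}$ |

A logarithmic change in the permitted atom size thus produces a polynomial change in the error.

## 5 Further Results

The improvement requires the labels. The next statement covers importance sampling, leverage score sampling and classical experimental design, even when the test distribution is known.

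**Proposition 3.** *Give the $\bar a_k$ independent uniform signs. With probability tending to one over the pool inputs, every $p$ chosen independently of these signs has sign-averaged error at least $c(P\log P)^{-\min(\beta,\nu)}$. The same holds for every estimator that is linear in the labels.*

## 6 Discussion

The problem of optimizing a mismatched training distribution is due to González and Abu-Mostafa [2], and its kernel version to [1]. Mismatched mixtures of data sources, and their effect on scaling laws, are studied in [8, 9]. Our optimization ranges over the weights of individual examples.

Sorscher et al. [10] showed that margin-based pruning can beat power-law scaling in classification. Selection by scores is analyzed in [11–13], and [14] shows that bounded reweighting preserves the spectral exponent of a kernel. Label-aware subset selection for a fixed learning rule is studied in [15, 16], with the dimension held fixed in the regression results. To our knowledge, the exponents and the condensation threshold above do not appear in this literature.

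Several of our tools are standard. The separation of low and high modes follows the analysis of ridge regression in [17]. Uniform control of small subsets is the restricted isometry argument of [18]. The second moment step resembles those for sparse regression codes [19] and Gaussian vector balancing [20].

The results have four main limitations. First, they concern Gaussian features, noiseless labels, zero ridge and a Poisson number of draws. Second, they determine exponents and not prefactors. Third, the upper bound proves existence and gives no efficient algorithm. Fourth, for $\delta>2$ and $0<h<\delta-1$ our two bounds differ, so the exact exponent in that range remains open.

---

# Supplemental Information

## SI.1 Preliminaries

Put $L=\log P$ and $v_k=\bar a_k/\eta_k$. Constants $c,C$ depend only on $b,\beta,\delta,A,h$ and the constants in (1). We write $X\lesssim Y$ for $X\le CY$.

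Throughout, $\varepsilon>0$ is fixed and sufficiently small. We write $X\prec Y$ when $X\le P^{C\varepsilon}Y$ for large $P$, with $C$ independent of $\varepsilon$.

The matrix $\Phi_{S,W}$ has rows $S$ and columns $W$. Vectors indexed by a set of examples are extended by zero. We denote by $\Pi_Y$ the orthogonal projection onto a subspace $Y$, or onto the column span of a matrix $Y$.

### SI.1.1 Gaussian matrices

Let $Z$ be an $r\times n$ standard Gaussian matrix.

* **(G1)** For fixed $D$, with $n=\infty$ allowed, $\|ZD\|\le\|D\|_F+(\sqrt r+t)\|D\|$ except with probability $e^{-t^2/2}$.
* **(G2)** If $r\le n$, then $\sigma_{\min}(Z)\ge\sqrt n-\sqrt r-t$ except with probability $e^{-t^2/2}$.
* **(G3)** If $4r\le n$, then fewer than $k$ singular values of $Z$ lie below $\sqrt n/4$, except with probability $e^{-kn/32}$.
* **(G4)** If $\Sigma\succeq0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then $\operatorname{Tr}Z^\top\Sigma Z\ge\frac n2\sum_{j>R}\lambda_j$ except with probability $e^{-nR/16}$.

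Facts (G1) and (G2) follow from [21, Proposition 10.1], [22, Theorem II.13] and Gaussian concentration.

For (G3), consider $\min_U\|U^\top Z\|_F$ over $r\times k$ matrices $U$ with orthonormal columns. This function is 1-Lipschitz, and its mean is at least $\sqrt k(\sqrt n-\sqrt r)\ge\sqrt{kn}/2$. It is at most $\sqrt{kn}/4$ if $k$ singular values lie below $\sqrt n/4$.

For (G4), replace each $\lambda_j$ by $\min(\lambda_j,\lambda_R)$. The new eigenvalues sum to at least $R\lambda_R$. Apply the inequality of [23], valid for $w_i\ge0$ and independent standard Gaussians $\xi_i$:

$$\mathbb P\Big(\sum_iw_i\xi_i^2\le\sum_iw_i-2|w|\sqrt t\Big)\le e^{-t}.$$

### SI.1.2 Deleting modes and deleting examples

Let $W$ be a finite set of modes. Delete these modes from both the kernel and the target, and let $K_S^W$ and $z_S^W$ be the resulting Gram matrix and dual vector. For $W=\{1,\dots,m\}$ we write $K_S^m$ and $z_S^m$. In particular $z^0_S=\alpha_S$.

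Put $H=(K_S^W)^{-1}$, $z=z_S^W$, $\Psi=\Phi_{S,W}$ and $e=e(S)$. The interpolation equations read $\Psi e_W+K_S^W(z-\alpha_S)=0$. Combining them with $e_W=\bar a_W-\Lambda_W\Psi^\top\alpha_S$ gives

$$
\alpha_S=z+H\Psi e_W,\qquad(\Lambda_W^{-1}+\Psi^\top H\Psi)\,e_W=v_W-\Psi^\top z .\tag{SI.1}
$$

For $X\subset S$, the vector $z-H_{\cdot X}(H_{XX})^{-1}z_X$ vanishes on $X$ and solves the equations indexed by $S\setminus X$. It therefore equals $z^W_{S\setminus X}$, and

$$
|z^W_{S\setminus X}-z|^2\le\|H\|\,\|(H_{XX})^{-1}\|\,|z_X|^2 .\tag{SI.2}
$$

We also use the elementary implication

$$
0\prec K\preceq YY^\top+t\,\mathbf I\quad\Longrightarrow\quad K^{-1}\succeq(\mathbf I-\Pi_Y)/t ,\tag{SI.3}
$$

where $0\prec K$ means, in this display only, that $K$ is positive definite.

### SI.1.3 Bounds that hold for all subsets

**Lemma 1.** *There is $C_0$ such that, with probability $1-o(1)$, the following hold for all $j\ge1$ and all sets $S$ of size $1\le s\le2P$.*

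*(a) $\|\Phi_{S,\le j}\|^2\lesssim j+sL$ and $\|\Phi_{S,>j}\Lambda_{>j}^{1/2}\|^2\lesssim\eta_j(j+sL)$.*

*(b) If $j\ge C_0sL$ and $J=(j,2j]$, then $\Phi_{S,J}\Phi_{S,J}^\top\succeq (j/4)\mathbf I$. Moreover $|\bar a_J-\Lambda_J\Phi_{S,J}^\top\alpha|^2\gtrsim j^{1-\beta}$ for every $\alpha$.*

*(c) If $j\le s/4$, at most $CL$ singular values of $\Phi_{S,\le j}$ lie below $\sqrt s/4$.*

*Proof.* There are at most $M^s=e^{O(sL)}$ sets of size $s$. Part (a) follows from (G1) with $t^2=C(j+sL)$ and a union bound. Part (c) follows from (G3) with $k=CL$.

For (b), except with probability $2e^{-cj}$, facts (G1) and (G2) give $\sigma_{\min}(\Phi_{S,J})\ge\sqrt j/2$ and $|\Phi_{S,J}v_J|\le\sqrt j\,|v_J|/4$. The union bound applies when $C_0$ is large. The projection of $v_J$ onto the row span then has norm at most $|v_J|/2$. Hence $|v_J-\Phi_{S,J}^\top\alpha|\ge|v_J|/2$, and we multiply by $\Lambda_J\asymp\eta_j$. ∎

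Taking $j=\lceil2C_0PL\rceil$ in (b) gives, for $|S|\le2P$ and $0\le m\le P$,

$$
\|(K_S^m)^{-1}\|\le\frac{P^\varepsilon}{P\eta_P},\qquad\Phi_S\Lambda^2\Phi_S^\top\succeq P^{1-\varepsilon}\eta_P^2\,\mathbf I .\tag{SI.4}
$$

Next, split $\alpha_S=\alpha^{(0)}+\sum_{l\geq1}\alpha^{(l)}$. Suppose that $\alpha^{(0)}$ has at most $n/(C_0L)$ nonzero entries and that $\alpha^{(l)}$ has at most $N_l$. On the modes $(n,2n]$, apply (b) to $\alpha^{(0)}$ and (a) to the other pieces. This gives

$$
n^{-\nu/2}\lesssim|e(S)|_{\mathscr O}+n^{-b-\delta/2}\sum_{l\geq1}\sqrt{n+N_lL}\;|\alpha^{(l)}| .\tag{SI.5}
$$

With $\alpha^{(0)}=\alpha_S$, we obtain

$$
|e(S)|^2_{\mathscr O}\gtrsim(sL)^{-\nu}\qquad\text{whenever }|S|\le s,\ \ 1\le s\le2P.\tag{SI.6}
$$

## SI.2 Lower Bounds

We work on the event of Lemma 1.

### SI.2.1 The effect of omitting one example

Call $\mu\in S$ *regular in $S$* if $(K_S^{-1})_{\mu\mu}\ge P^{-b\varepsilon}/(P\eta_P)$. The reciprocal of this entry is the squared RKHS distance from $K(\cdot,\mathbf x^\mu)$ to the span of the other kernel sections in $S$. An example that is regular in $S$ is therefore regular in every larger set.

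**Lemma 2.** *If $P^{1-\varepsilon}\le|S|\le2P$, all but $O(L)$ elements of $S$ are regular.*

*Proof.* Let $s=|S|$ and $j=\lfloor s/C_1\rfloor$, with $C_1$ large. Let $\Pi$ project onto the column span of $\Phi_{S,\le j}$.

By Lemma 1(a), the singular directions with singular value at least $\sqrt s/4$ contribute at most $16|\Phi_{\mu,\le j}|^2/s\le1/4$ to $\Pi_{\mu\mu}$. By Lemma 1(c), the other directions contribute $O(L)$ to $\operatorname{Tr}\Pi$. Hence $\Pi_{\mu\mu}\le1/2$ for all but $O(L)$ examples.

For these examples, (SI.3) and Lemma 1(a) give $(K_S^{-1})_{\mu\mu}\gtrsim s^{b-1}/L$. This exceeds the threshold for large $P$. ∎

The next lemma says that a dual vector cannot stay close to a fixed subspace under random omissions, unless it is small outside a few coordinates.

**Lemma 3.** *Let $D\subset I\subset T$, with $|T|\le2P$. Obtain $S$ from $T$ by deleting each element of $D$ independently with probability $\rho\in(0,1)$. Fix $0\le m\le P$ and a subspace $V\subset\mathbb R^I$ of dimension at most $R$. There is a nonrandom set $I_V$, with $|I_V|\prec R$, such that*

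$$
\mathbb E\sum_{\substack{\mu\in(S\cap D)\setminus I_V\\ \mu\text{ regular in }S}}(z^m_{S,\mu})^2\le\frac8\rho\;\mathbb E\operatorname{dist}\big(z_S^m|_I,\,V\big)^2 .
$$

*Proof.* Drop the superscript $m$, and put $w_S=(\mathbf I-\Pi_V)z_S|_I$. Let

$$I_V=\{\mu\in I:(\Pi_V)_{\mu\mu}>P^{-(b+1)\varepsilon}/4\}.$$

Its size is bounded as claimed because $\operatorname{Tr}\Pi_V\le R$.

We have $(K_S^m)^{-1}\succeq K_S^{-1}$. So for regular $\mu$, (SI.2) and (SI.4) give

$$|z_S-z_{S\setminus\mu}|^2\le P^{(b+1)\varepsilon}z_{S,\mu}^2.$$

The vector $z_{S\setminus\mu}$ vanishes at $\mu$. Consequently

$$
z_{S,\mu}=\big[\Pi_V(z_S-z_{S\setminus\mu})|_I\big]_\mu+w_{S,\mu}-w_{S\setminus\mu,\mu}.
$$

If $\mu\notin I_V$, the first term has size at most $|z_{S,\mu}|/2$. Thus $z_{S,\mu}^2\le8(w_{S,\mu}^2+w_{S\setminus\mu,\mu}^2)$. By independence,

$$
\mathbb E\big[1_{\mu\in S}\,w^2_{S\setminus\mu,\mu}\big]=\frac{1-\rho}{\rho}\,\mathbb E\big[1_{\mu\notin S}\,w^2_{S,\mu}\big].
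$$

Summing over $\mu$ proves the lemma. ∎

### SI.2.2 Small sets cannot carry the dual vector freely

**Lemma 4.** *With probability $1-o(1)$, the following holds for all disjoint sets $S_1,I$ with $P^{1-\varepsilon}/2\le|S_1|\le2P$ and $|I|\le|S_1|/20$. There is a subspace $V\subset\mathbb R^I$, of dimension $O(L)$, such that*

$$\operatorname{dist}(\alpha_S|_I,V)\prec\big|\alpha_S|_{S_1}\big|\qquad\text{whenever }S_1\subset S\subset S_1\cup I .$$

*Proof.* Put $s=|S_1|$ and $j=\lfloor s/2\rfloor$. Choose a matrix $U$ with $s-j-1$ orthonormal rows that annihilates $\Phi_{S_1,\le j}$ and $y_{S_1}$. The interpolation equations on $S_1$ give

$$
U\Phi_{S_1}\Lambda\Phi_I^\top\,\alpha_S|_I=-U\Phi_{S_1,>j}\Lambda_{>j}\Phi_{S_1,>j}^\top\,\alpha_S|_{S_1}.
$$

By Lemma 1(a), the right side has norm $\prec P\eta_P\,|\alpha_S|_{S_1}|$.

Conditionally on the rows $S_1$, the matrix on the left equals $\Sigma^{1/2}Z$. Here $Z$ is standard Gaussian and $\Sigma=U\Phi_{S_1}\Lambda^2\Phi_{S_1}^\top U^\top$. By (SI.4), $\Sigma\succeq P^{1-\varepsilon}\eta_P^2\mathbf I$.

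Apply (G3), with a union bound over the $e^{O(sL)}$ pairs $(S_1,I)$. Every such $Z$ has only $O(L)$ singular values below $c\sqrt s$. Let $V$ be the span of the corresponding right singular vectors. The left side then has norm at least $cP^{1-\varepsilon}\eta_P\operatorname{dist}(\alpha_S|_I,V)$. ∎

### SI.2.3 A bound for all training distributions

Call example $\mu$ *heavy* if $Pp_\mu>1+hL$.

**Proposition 4.** *Let $h\ge0$ and $0<\theta<1$ satisfy one of*

$$
\text{(A)}\quad1-\theta\le\frac{\delta-1-h}{2b+\delta+(\delta-2)_+},\qquad\qquad\text{(B)}\quad1-\theta\le\frac{\delta-1-2h}{2b+\delta}.
$$

*With probability $1-o(1)$, every $p$ that has at most $P^{\theta-\varepsilon}$ heavy examples and satisfies $\sum_\mu\pi_\mu\ge4P^{1-\varepsilon}$ obeys $P^{-\nu\theta}\prec E_g(p)$.*

*Proof.*

**Step 1: reduction to finitely many sampling laws.** Put $\rho=e^{-1}P^{-h}$. An example that is not heavy has $\pi_\mu\le1-\rho$. We can therefore generate $S$ in two stages.

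First form $T$ by including each heavy example with probability $\pi_\mu$ and each other example with probability $\pi_\mu/(1-\rho)$, independently. Let $T_0$ be the heavy part of $T$. Then delete each element of $T\setminus T_0$ independently with probability $\rho$.

Since $4P^{1-\varepsilon}\le\mathbb E|T|\le1.6P$, we have $2P^{1-\varepsilon}\le|T|\le2P$ with probability at least $1/2$. Given $(T,T_0)$, the law of $S$ does not depend on $p$, and there are only $e^{O(PL)}$ such pairs.

Fix a pair with $|T|$ in this range and $|T_0|\le P^{\theta-\varepsilon}$. Let $\mathcal E$ be the conditional mean of $|e(S)|_{\mathscr O}^2$, and put $n=\lceil P^\theta\rceil$. It suffices to prove $n^{-\nu}\prec\mathcal E$ uniformly over these pairs.

**Step 2: a small error forces a small dual vector outside an exceptional set.** Let $m\in[2,P]$ be a power of two. The matrix $\Sigma=\mathbb E_S\,z_S^m(z_S^m)^\top$ depends only on the columns of $\Phi$ beyond $m$.

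Restrict $\Phi_{T,\le m}$ to the $m-1$ directions orthogonal to $v_{\le m}$. This gives a standard Gaussian matrix $Z$, independent of $\Sigma$, and

$$\mathbb E_S|v_{\le m}-\Phi_{T,\le m}^\top z_S^m|^2\ge\operatorname{Tr}Z^\top\Sigma Z .$$

Let $V$ be spanned by the top $R=\lceil CPL/m\rceil$ eigenvectors of $\Sigma$, with $V=\mathbb R^T$ if $R\ge|T|$. For large $C$, (G4) and a union bound show that, with probability $1-o(1)$, all $(T,T_0,m)$ satisfy

$$
\mathbb E_S|v_{\le m}-\Phi_{T,\le m}^\top z_S^m|^2\gtrsim m\,\mathbb E_S\operatorname{dist}(z_S^m,V)^2 .
$$

On the other hand, $|e_{\le m}|^2\lesssim m^\delta|e|_{\mathscr O}^2$. So (SI.1), (SI.4) and Lemma 1(a) give

$$
|v_{\le m}-\Phi_{T,\le m}^\top z_S^m|^2\prec\frac{m^\delta|e|^2_{\mathscr O}}{\eta_P^2},\qquad
|\alpha_S-z_S^m|^2\prec\frac{m^\delta|e|^2_{\mathscr O}}{P\eta_P^2}.
$$

Apply Lemma 3 with $I=T$ and $D=T\setminus T_0$, and use $m\le P$. We obtain a set $I_m\subset T$ such that

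$$
|I_m|\prec\frac Pm,\qquad
\mathbb E_S\sum_{\substack{\mu\in S\setminus(T_0\cup I_m)\\ \mu\text{ regular in }S}}\alpha_{S,\mu}^2\prec\frac{m^{\delta-1}\,\mathcal E}{\rho\,\eta_P^2}.\tag{SI.7}
$$

**Step 3: conclusion under (A).** Choose a power of two $m_*$, with $2\le m_*\prec P/n$, such that $|I_{m_*}|\le P^{\theta-\varepsilon}$. For small $\varepsilon$ we have $m_*\le P$. The event $|S|\ge P^{1-\varepsilon}$ has probability at least $1/2$, and we restrict to it.

Let $\alpha^{(0)}$ be the restriction of $\alpha_S$ to $T_0$, $I_{m_*}$ and the irregular examples. By Lemma 2, it has at most $n/(C_0L)$ nonzero entries.

Assign each remaining example to the smallest power of two $m\ge2$ for which it lies outside $I_m$. Block $m$ lies in $I_{m/2}$, or in $T$ if $m=2$, so its size is $\prec P/m$. Its mean squared norm is bounded by (SI.7). There are $O(L)$ blocks, and $n\prec P/m$ for each of them.

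Squaring (SI.5) and taking expectations gives

$$
n^{-\nu}\prec\mathcal E+n^{-2b-\delta}\max_{2\le m\le m_*}\frac Pm\cdot\frac{m^{\delta-1}\mathcal E}{\rho\,\eta_P^2}
\prec\mathcal E\Big[1+P^{\,1+h-\delta+(1-\theta)(2b+\delta+(\delta-2)_+)}\Big].
$$

Under (A), the last exponent is at most zero.

**Step 4: conclusion under (B).** Choose a power of two $m_0\prec1$ with $|I_{m_0}|\le P^{1-2\varepsilon}$. Put $I'=I_{m_0}\cup T_0$ and $S_0=S\setminus I'$. The event $\mathcal A=\{|S_0|\ge P^{1-\varepsilon}\}$ has probability at least $1/2$.

Let $S_1$ consist of the elements of $S_0$ that are regular in $S_0$. They are also regular in $S$, so (SI.7) gives

$$\mathbb E\big|\alpha_S|_{S_1}\big|^2\prec\frac{\mathcal E}{\rho\,\eta_P^2}.$$

Now condition on a value of $S_0$ in $\mathcal A$, and put $I=I'\cup(S_0\setminus S_1)$. By Lemma 2, the pair $(S_1,I)$ satisfies the size conditions of Lemma 4. That lemma supplies a subspace $V$ of dimension $O(L)$ which depends only on $S_0$.

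Apply Lemma 3 to this $V$, with $m=0$, ambient set $S_0\cup I'$ and $D=I'\setminus T_0$. Then average over $S_0$.

Let $\alpha^{(0)}$ be the restriction of $\alpha_S$ to $T_0$, $S_0\setminus S_1$, $I_V$ and the examples that are irregular in $S$. On $\mathcal A$ it has at most $2P^{\theta-\varepsilon}$ nonzero entries. The remainder $\alpha^{(1)}$ satisfies

$$\mathbb E\big[1_{\mathcal A}|\alpha^{(1)}|^2\big]\prec\frac{\mathcal E}{\rho^2\eta_P^2}.$$

Inequality (SI.5) with $N_1=2P$ yields

$$n^{-\nu}\prec\mathcal E\big[1+P^{\,2b+1+2h-\theta(2b+\delta)}\big].$$

Under (B), the last exponent is at most zero. ∎

## SI.3 Construction of a Training Distribution

**Proposition 5.** *Let $h\ge0$, $0<\theta<\theta(h)$ and $A\ge2+b(1-\theta)$. With probability $1-o(1)$, the pool contains $N=\lceil P/(1+hL)\rceil$ examples whose uniform distribution $p$ satisfies $E_g(p)\prec P^{-\nu\theta}$.*

Put $d=\lfloor P^\theta\rfloor$ and $\kappa=N\eta_N$. We call the modes $k\le d$ the *head* and the other modes the *tail*. In this section $v$ denotes $(v_k)_{k\le d}$.

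Under the uniform distribution on a set $S$ of size $N$, the set $X$ of omitted examples contains each element independently with probability $\rho=e^{-P/N}$. Here $\rho\asymp P^{-h}$, and $\rho\le0.4$ for large $P$.

### SI.3.1 Thinning the pool

Let $u=\bar a_{>d}/|\bar a_{>d}|$ and $\sigma=P^\varepsilon(d/P)^b$. For small $\varepsilon$ we have

$$d\le P^{1-\varepsilon},\qquad\sigma\le1,\qquad\sigma^2\eta_d\le\eta_N.$$

Keep each example independently with probability

$$\exp\big[-\tfrac12(\sigma^{-2}-1)(\Phi_{\mu,>d}\cdot u)^2\big].$$

The overall acceptance probability is $\sigma$. The kept rows are independent Gaussians with variance $\sigma^2$ along $u$ and variance one in the orthogonal directions. Their heads are independent of their tails.

Put $G=\lceil NL\rceil$. By the assumption on $A$, at least $NG$ examples are kept with probability $1-o(1)$. Divide these into $N$ groups of size $G$. A *candidate* is a set $S$ containing one example from each group.

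### SI.3.2 Properties of a typical candidate

For a candidate $S$, write $\hat K=K_S^d$, $\hat y=\Phi_{S,>d}\bar a_{>d}$ and $z=\hat K^{-1}\hat y$. Call $S$ *typical* if the following conditions hold. They involve only its tails.

* **(T1)** $c\kappa\mathbf I\preceq\hat K\preceq YY^\top+C\kappa\mathbf I$ for some matrix $Y$ with at most $N/100$ columns.
* **(T2)** $|z|^2\asymp|\hat y|^2/\kappa^2\asymp\sigma^2d^{1-\beta}N/\kappa^2$.
* **(T3)** $\max_\mu|z_\mu|\le L|z|/\sqrt N$.
* **(T4)** With probability at least $1-e^{-cN}$ over $X$, both $|X|\le N/2$ and $|z^d_{S\setminus X}-z|\lesssim|z_X|$.

**Lemma 5.** *A fixed candidate is typical with probability $1-o(1)$.*

*Proof.* Write $\Phi_{S,>d}=Z_\perp+\sigma\xi u^\top$. Here $\xi$ is a standard Gaussian vector, independent of $Z_\perp$, and the rows of $Z_\perp$ are standard Gaussian in $u^\perp$. Then $\hat y=\sigma|\bar a_{>d}|\xi$.

The lower bound in (T1) follows from (G2), applied to the directions supported on $(N,10N]$ and orthogonal to $u$. For the upper bound, use

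$$\hat K\preceq2Z_\perp\Lambda_{>d}Z_\perp^\top+C\sigma^2\eta_d\,\xi\xi^\top.$$

Let $Y$ consist of the columns of $\sqrt2Z_\perp\Lambda_{>d}^{1/2}$ with index at most $N/100$. The other columns contribute $O(\kappa)$ by (G1). The last term is also $O(\kappa)$, because $\sigma^2\eta_d\le\eta_N$.

Since $Y$ is independent of $\xi$, we have $|(\mathbf I-\Pi_Y)\hat y|^2\gtrsim|\hat y|^2$ with high probability. By (SI.3), $z\cdot\hat y\gtrsim|\hat y|^2/\kappa$. Together with $\hat K\succeq c\kappa\mathbf I$ and $|\xi|^2\asymp N$, this proves (T2).

The law of $\Phi_S$ is invariant under left multiplication by orthogonal matrices. Hence $z/|z|$ is uniform on the sphere, which gives (T3).

For the same reason, the column span of $Y$ is distributed as that of a standard Gaussian matrix with at most $N/100$ columns. Fix $X$ with $|X|\le N/2$. By (G1) and (G2), except with probability $2e^{-N/200}$, every unit vector in this span has squared norm at least $1/6$ outside $X$. Then $\|(\Pi_Y)_{XX}\|\le5/6$, and (SI.3) gives $(\hat K^{-1})_{XX}\succeq(c/\kappa)\mathbf I$. Inequality (SI.2) now bounds the change in $z$.

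Finally, $|X|\le N/2$ except with probability $e^{-cN}$. Markov's inequality turns this joint estimate into (T4). ∎

Since $\beta\le2b+1$, we have $|v|^2\lesssim Ld^{2b+1-\beta}$. So (T2) implies

$$
|z|^2\prec d^{2b+1-\beta}/P,\qquad|v|^2/|z|^2\le P^{1-\varepsilon}.\tag{SI.8}
$$

### SI.3.3 Error of a balanced candidate

Call a typical candidate *balanced* if

$$|\Phi_{S,\le d}^\top z-v|\le\sqrt\rho\,|z| .$$

**Lemma 6.** *Condition on the tails of a typical candidate $S$ and on its being balanced. Then $\mathbb E|e(S\setminus X)|_{\mathscr O}^2\prec d^{-\nu}$.*

*Proof.* Condition also on $v'=\Phi_{S,\le d}^\top z$. Then

$$
\Phi_{S,\le d}=\frac{zv'^\top}{|z|^2}+\Big(\mathbf I-\frac{zz^\top}{|z|^2}\Big)Z,\tag{SI.9}
$$

with $Z$ standard Gaussian. Put $S'=S\setminus X$ and $e=e(S')$, and define

$$z'=z_{S'}^d,\qquad H=(K_{S'}^d)^{-1},\qquad\Psi=\Phi_{S',\le d},\qquad\Gamma=\Lambda_{\le d}^{-1}+\Psi^\top H\Psi.$$

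By (T1), $\|H\|\lesssim1/\kappa$. We claim that, except with probability $e^{-cN}$, the event in (T4) holds and

$$
\|\Phi_{S,\le d}\|\lesssim\sqrt N,\qquad\Gamma\succeq(c/\eta_N)\mathbf I .\tag{SI.10}
$$

The first bound follows from (SI.8), (SI.9) and (G1).

For the second, consider the vectors in $\mathbb R^{S'}$ orthogonal to $z|_{S'}$ and to the columns of $Y$ restricted to $S'$. They form a subspace of dimension at least $N/3$. By (SI.3), $H$ dominates $c/\kappa$ times the projection onto it. By (SI.9), the projection of $\Psi$ onto it is standard Gaussian. Since $d=o(N)$, (G2) proves the claim.

Put $\Delta=|z_X|+\sqrt\rho\,|z|$, so that $\mathbb E\Delta^2\le4\rho|z|^2$. Let $r=v-\Psi^\top z'$. On the event just described, balance gives $|r|\lesssim\sqrt N\Delta$.

*The head.* Fix $k\le d$. Let $z^{(k)}$ be the dual vector on $S'$ when only mode $k$ is deleted. Apply (SI.1) to that problem, with $W=\{1,\dots,d\}\setminus\{k\}$:

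$$z^{(k)}-z'=H\Psi_W(\Gamma_{WW})^{-1}r_W.$$

The squared norm of this vector is at most $\|H\|\,\|\Gamma^{-1}\|\,|r|^2\lesssim\Delta^2$. Hence $|z^{(k)}-z|\lesssim\Delta$.

Next apply (SI.1) to the full problem, with $W=\{k\}$. By the Woodbury identity, the coefficient of $e_k$ is the Schur complement $1/(\Gamma^{-1})_{kk}$. Therefore

$$
|e_k|\lesssim\eta_N\,\big|v_k-v_k'-\Phi_{S,k}\cdot(z^{(k)}-z)\big| .
$$

The vector $z^{(k)}$ is independent of the $k$th column of $Z$. By (SI.9), outside a further event of probability $2de^{-L^2/2}$, all $k\le d$ satisfy

$$|e_k|\lesssim\eta_N\,(L+|v_k|/|z|)\,\Delta .$$

The head therefore contributes to the expected error at most

$$
\prec\rho\,\eta_P^2\sum_{k\le d}k^{-\delta}\big(|z|^2+v_k^2\big)
\prec d^{-\nu}\Big[\frac{d^{\,2b+\max(\delta,1)}}{P^{\,2b+1+h}}+\Big(\frac dP\Big)^{2b}\Big].
$$

We used (SI.8), and $\nu\le2b$ for the second term. The bracket is bounded because $\theta<\theta(h)$.

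*The tail.* By (SI.1), $\alpha_{S'}=z'+H\Psi\Gamma^{-1}r$. Using (T2), (SI.10) and $\Delta\le2|z|$,

$$
\alpha_{S'}^\top K_{S'}^d\alpha_{S'}\lesssim|\hat y|^2/\kappa+\eta_N|r|^2\lesssim\kappa|z|^2 .
$$

The fitted coefficients in the tail thus have squared norm $\lesssim\eta_d\kappa|z|^2\prec d^{1-\beta}$. Since $|\bar a_{>d}|^2\asymp d^{1-\beta}$, the tail contributes $\prec d^{-\nu}$ to the test error.

*The excluded events.* They have total probability at most $e^{-cL^2}$. By (T1), every $S'\subset S$ satisfies $|e(S')|^2\lesssim1+|y_S|^2/\kappa$. The second moment of this bound is polynomial in $P$. By the Cauchy–Schwarz inequality, the excluded events contribute less than any power of $P$. ∎

### SI.3.4 Existence of a balanced candidate

*Proof of Proposition 5.* Condition on all tails. By Lemma 5 and Markov's inequality, with probability $1-o(1)$ the set $\mathcal T$ of typical candidates has size at least $G^N/2$.

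For $S\in\mathcal T$, write $z_S$ for its vector $z$. Then $\zeta_S=\Phi_{S,\le d}^\top z_S/|z_S|$ is standard Gaussian in $\mathbb R^d$. The event $\mathcal B_S$ that $S$ is balanced says that $\zeta_S$ lies in the ball of radius $\sqrt\rho$ about $v/|z_S|$. By (SI.8), every point of this ball has squared norm $O(P^{1-\varepsilon})$. Bounding the volume and the density from below gives

$$\mathbb P(\mathcal B_S)\ge\exp(-CP^{1-\varepsilon}L).$$

Suppose that $S,S'\in\mathcal T$ share $j$ examples. The coordinate pairs of $(\zeta_S,\zeta_{S'})$ are independent and have a common correlation $q$. By (T3), $|q|\le jL^2/N$. We claim that, for large $P$,

$$
\frac{\mathbb P(\mathcal B_S\cap\mathcal B_{S'})}{\mathbb P(\mathcal B_S)\,\mathbb P(\mathcal B_{S'})}\le2^j .\tag{SI.11}
$$

If $|q|\le1/2$, the ratio of the joint density to the product density on the two balls is

$$
(1-q^2)^{-d/2}\exp\frac{2q\,\zeta\cdot\zeta'-q^2(|\zeta|^2+|\zeta'|^2)}{2(1-q^2)}\le\exp(C|q|P^{1-\varepsilon})\le2^j .
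$$

If $|q|>1/2$, then $j\ge N/(2L^2)$. The left side of (SI.11) is then at most $1/\mathbb P(\mathcal B_S)\le2^j$. This proves the claim.

Let $\mathcal Z=\sum_{S\in\mathcal T}1_{\mathcal B_S}/\mathbb P(\mathcal B_S)$. Its mean is $|\mathcal T|$, and (SI.11) gives

$$
\operatorname{Var}\mathcal Z\le\sum_{S,S'}\big(2^{|S\cap S'|}-1\big)=G^{2N}\big[(1+1/G)^N-1\big]=o(G^{2N}).
$$

Here the sum runs over all pairs of candidates. Thus $\mathcal Z\ge|\mathcal T|/2$ with probability $1-o(1)$.

Let $\mathcal Z'$ be the part of $\mathcal Z$ coming from candidates whose $E_g$ exceeds $P^\varepsilon$ times the bound of Lemma 6. Markov's inequality gives $\mathbb E\mathcal Z'\le P^{-\varepsilon}|\mathcal T|$. Hence $\mathcal Z'<\mathcal Z$ with probability $1-o(1)$, and some candidate has $E_g\prec d^{-\nu}$. ∎

## SI.4 Proofs of the Main Statements

**Theorem 1.** The distribution of Proposition 5 satisfies the cap, since $1/N\le(1+hL)/P$. Letting $\varepsilon\downarrow0$ and $\theta\uparrow\theta(h)$ proves the upper bounds in parts 2 and 3. Taking $h=\delta$ proves the upper bound in part 1. In that case $\theta$ may be arbitrarily close to one, so $A>2$ suffices.

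For every $p$, we have $|S|\le2P$ with probability at least $1/2$. So (SI.6) gives $E_g(p)\gtrsim(PL)^{-\nu}$. This is the lower bound in part 1. It also gives the lower bounds in parts 2 and 3 when $h\ge\delta-1$.

Now let $h<\delta-1$. A distribution that satisfies the cap has no heavy examples, and

$$\sum_\mu\pi_\mu\ge\sum_\mu\frac{Pp_\mu}{1+Pp_\mu}\ge\frac P{2+hL}\ge4P^{1-\varepsilon}.$$

Proposition 4(A) with $\theta=\bar\theta(h)$ proves part 3. Proposition 4(B) with $h=0$ and $\theta=\theta(0)$ proves part 2. Applying (B) with $h\downarrow0$ proves Remark 3. ∎

**Theorem 2.** Choose $\theta<1$ satisfying (A) and $1-\theta\le\gamma/2$. Take $\varepsilon$ small relative to $1-\theta$. Suppose that $p$ has fewer than $P^{1-\gamma}\le P^{\theta-\varepsilon}$ heavy examples.

If $\sum_\mu\pi_\mu\ge4P^{1-\varepsilon}$, Proposition 4 gives $E_g(p)\ge P^{-\nu\theta-C\varepsilon}$. Otherwise $|S|\le8P^{1-\varepsilon}$ with probability at least $1/2$, and (SI.6) gives $E_g(p)\gtrsim(P^{1-\varepsilon}L)^{-\nu}$.

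Both bounds exceed $P^{-\nu+c}$ for a sufficiently small $c>0$ and large $P$. ∎

**Proposition 3.** We use Lemma 1(a) and the first claim of Lemma 1(b), which do not involve $\bar a$. Fix $S$ with $|S|\le2P$, an event of probability at least $1/2$.

A linear estimator has coefficient vector $B\Phi_S\bar a$, where $B$ does not depend on the signs. Averaging over the signs gives

$$\mathbb Ee_k^2=\sum_l\bar a_l^2\,(\mathbf I-B\Phi_S)_{kl}^2 .$$

Let $n=\lceil2C_0PL\rceil$ and $J=(n,2n]$. The $J\times J$ block of $B\Phi_S$ has rank at most $n/2$. Hence $\sum_{k\in J}\mathbb Ee_k^2\gtrsim n^{1-\beta}$, and the mean test error is $\gtrsim n^{-\nu}$.

Next let $w$ be the first row of $B$. By Lemma 1(b),

$$\mathbb Ee_1^2\gtrsim(1-w\cdot\Phi_{S,1})^2+n^{1-\beta}|w|^2 .$$

Either the first term is at least $1/4$, or $|w|^2\ge1/(4|\Phi_{S,1}|^2)\gtrsim1/n$ by Lemma 1(a). In both cases the mean test error is $\gtrsim n^{-\beta}$. Combining the two bounds proves the proposition. ∎
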